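# A Short Proof of Finite-Time Convergence for Spiking Learned ISTA

Claude

*Autonomous unpublished manuscript*

## Abstract

Spiking LISTA (S-LISTA) is an unfolded sparse-recovery network in which pairs of integrate-and-fire neurons take the place of soft-thresholding. Its finite-depth guarantee states that, given enough timesteps, it meets the error bound of non-spiking LISTA up to any tolerance $\epsilon$. The known proof has to exclude saturation of the neurons. It combines a conditional error theorem, a spectral-norm estimate, a preactivation estimate and a bootstrap, and it imports the convergence theorem for LISTA. We give a self-contained proof in which saturation never has to be excluded. The spiking unit approximates a clipped soft-threshold on the whole real line, and clipping cannot increase the distance to the non-spiking iterate. The theorem then follows from one coordinatewise recursion, with its hypotheses, parameters and constants unchanged. A few more lines show that the same network has no false positives and that its spiking error is bounded independently of depth and dimension.

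## 1 Introduction

Learned ISTA (LISTA) recovers a sparse vector from linear measurements through a fixed number of layers, each an affine map followed by soft-thresholding (Gregor & LeCun, 2010). With suitable weights and thresholds, its error decreases geometrically to a noise floor (Chen et al., 2018).

Anonymous (2027) replaces each soft-threshold by a Signed Soft-Threshold Integrate-and-Fire (SST-IF) unit with scale $M$, run for $T$ timesteps. The main theorem of that paper, its Theorem 3.1, gives explicit values of $M$ and $T$ for which the resulting network satisfies the LISTA bound up to an additive $\epsilon$. The obstacle in the proof is that the unit saturates at $\pm M$. The error estimate is derived under a non-saturation hypothesis, while non-saturation is derived from the error estimate, so the two must be closed by a bootstrap.

We remove this mutual dependence with a two-point estimate. It compares the spiking unit at one input with soft-thresholding at another, and it puts a range condition on the *non-spiking* output only. That condition holds automatically, because no coordinate of a LISTA iterate is larger in magnitude than the true coefficient.

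This paper makes two contributions. First, it proves the finite-depth theorem at full strength from two elementary lemmas, one of which includes the LISTA rate that the original proof cites. Second, it uses the same lemmas to bound the spiking error for $s$-sparse signals by $2\sqrt{s}\,M/T$ at every depth, which is optimal up to a factor of four. The first result does not rely on the second.

## 2 Related Work

**Convergence of unfolded sparse recovery.** The weights and thresholds used here are due to Chen et al. (2018), who proved linear convergence and the absence of false positives for LISTA. Wu et al. (2020) observed that LISTA with such thresholds underestimates the magnitudes of the coefficients, and introduced gates to compensate. We use that underestimation to handle saturation. Zarka et al. (2020) analyzed soft-thresholding iterations with geometrically decreasing thresholds in the maximum norm. Our Lemma 2 combines these known ideas, and we claim no novelty for it.

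**Error analysis of spiking networks.** The relation between firing rate and residual membrane potential is standard (Rueckauer et al., 2017). So are the practice of choosing scales from the activations of the non-spiking network and the separation of conversion error into clipping and rounding (Li et al., 2021; Bu et al., 2022). The closest work is Anonymous (2027), which contains the model, the theorem and the only earlier proof known to us. We retain its firing-rate argument and its use of non-spiking LISTA as a reference trajectory. Section 4 lists the steps that are removed. Fang et al. (2026) use the name S-LISTA for a different architecture, which accumulates spike updates across layers, and report a recovery bound given the true support.

## 3 Method

**Notation.** We write $[D]=\{1,\dots,D\}$ and $x_+=\max\{x,0\}$. Soft-thresholding is $\mathcal T_\alpha(z)=\operatorname{sign}(z)(|z|-\alpha)_+$. Scalar maps act on vectors coordinate by coordinate.

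### 3.1 Motivation

Let $\mathbf G\in\mathbb R^{m\times D}$ have unit-norm columns $\mathbf g_i$. Given $B>0$, $s\in\mathbb N$ and $\delta\ge0$, we observe $\mathbf y=\mathbf G\mathbf c^\star+\boldsymbol\varepsilon$ for a pair in

$$\mathbb X:=\{(\mathbf c^\star,\boldsymbol\varepsilon):\ \|\mathbf c^\star\|_\infty\le B,\ \|\mathbf c^\star\|_0\le s,\ \|\boldsymbol\varepsilon\|_1\le\delta\}.\tag{1}$$

Non-spiking LISTA starts from $\widehat{\mathbf c}^{(0)}=\mathbf 0$ and computes

$$\widehat{\mathbf z}^{(k)}=\widehat{\mathbf c}^{(k)}+(\mathbf W^{(k)})^\top(\mathbf y-\mathbf G\widehat{\mathbf c}^{(k)}),\qquad \widehat{\mathbf c}^{(k+1)}=\mathcal T_{\theta^{(k)}}(\widehat{\mathbf z}^{(k)}).\tag{2}$$

A spiking layer differs from (2) in two ways: it clips its output to $[-M,M]$, and it rounds that output to a grid of step $M/T$. Measured against the unclipped output of the same layer, the clipping error can be arbitrarily large. The quantity we need, however, is the distance to $\widehat{\mathbf c}^{(k+1)}$. If that vector lies in $[-M,M]^D$, clipping cannot increase this distance, and only the rounding error has to be counted.

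### 3.2 Spiking LISTA

All definitions in this subsection are those of Anonymous (2027).

**Spike-based thresholding.** A neuron with constant input $x$ starts at potential $u(0)=0$ and evolves by

$$\sigma(t)=\mathbf 1\{u(t-1)+x>1\},\qquad u(t)=u(t-1)+x-\sigma(t).\tag{3}$$

Its firing rate over $T\in\mathbb N$ steps is $\rho_T(x)=\frac1T\sum_{t=1}^T\sigma(t)$. For $\alpha\ge0$ and $M>0$, the SST-IF operator is

$$\mathcal T^{\rm snn}_{\alpha,M,T}(z)=M\rho_T\Big(\frac{z-\alpha}{M}\Big)-M\rho_T\Big(\frac{-z-\alpha}{M}\Big).\tag{4}$$

**The network.** S-LISTA with scale $M$ in every coordinate and layer starts from $\mathbf c^{(0)}=\mathbf 0$ and computes

$$\mathbf z^{(k)}=\mathbf c^{(k)}+(\mathbf W^{(k)})^\top(\mathbf y-\mathbf G\mathbf c^{(k)}),\qquad \mathbf c^{(k+1)}=\mathcal T^{\rm snn}_{\theta^{(k)},M,T}(\mathbf z^{(k)}).\tag{5}$$

**Weights and thresholds.** The generalized mutual coherence $\widetilde\mu$ is the minimum of $\max_{i\ne j}|\mathbf w_i^\top\mathbf g_j|$ over matrices $\mathbf W\in\mathbb R^{m\times D}$ whose columns satisfy $\mathbf w_i^\top\mathbf g_i=1$. Among the minimizers, $C_{\mathbf G}$ is the least value of $\max_{a,b}|W_{ab}|$, and $\mathcal X(\mathbf G)$ is the set attaining it. Both minima exist, since they are feasible linear programs bounded below. Each layer may use any $\mathbf W^{(k)}\in\mathcal X(\mathbf G)$, so that

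$$(\mathbf w_i^{(k)})^\top\mathbf g_i=1,\qquad |(\mathbf w_i^{(k)})^\top\mathbf g_j|\le\widetilde\mu\quad(j\ne i),\qquad \|\mathbf w_i^{(k)}\|_\infty\le C_{\mathbf G}.\tag{6}$$

The two networks share their thresholds, which are defined recursively from the non-spiking one:

$$\theta^{(k)}=\widetilde\mu\sup_{(\mathbf c^\star,\boldsymbol\varepsilon)\in\mathbb X}\|\widehat{\mathbf c}^{(k)}-\mathbf c^\star\|_1+C_{\mathbf G}\delta.\tag{7}$$

These are the parameters fixed in Appendix A.1 of Anonymous (2027) for its main theorem.

### 3.3 Theoretical analysis

Throughout, the parameters are those of Section 3.2, and we assume $0<\widetilde\mu<1$ and $s<(1+1/\widetilde\mu)/2$. We put

$$\gamma:=(2s-1)\widetilde\mu<1,\qquad C_{\rm LISTA}:=\frac{2sC_{\mathbf G}}{1-\gamma}.$$

Appendix A contains the complete proofs.

**Finite-depth convergence.** We first state the theorem to be reproved.

**Theorem 3.1 (Finite-depth $\epsilon$-approximation; Anonymous, 2027).** *For $K\ge1$ and $\epsilon>0$, define*

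$$\overline q:=\sqrt{D(D-1)}\,\widetilde\mu,\qquad R_\epsilon:=\max\{B\sqrt s,\ sB+C_{\rm LISTA}\delta+\epsilon\},$$

$$\overline M_\epsilon:=B+\sqrt{D-1}\,\widetilde\mu R_\epsilon+C_{\mathbf G}\delta,\qquad \overline A_{K,\epsilon}:=\sqrt D\,\overline M_\epsilon\sum_{j=0}^{K-1}\overline q^{\,j}.$$

*Run S-LISTA with $M=\overline M_\epsilon$ and $T\ge\max\{1,\lceil\overline A_{K,\epsilon}/\epsilon\rceil\}$. For all $(\mathbf c^\star,\boldsymbol\varepsilon)\in\mathbb X$ and $1\le k\le K$, its iterates satisfy*

$$\|\mathbf c^{(k)}-\mathbf c^\star\|_2\le sB\gamma^k+C_{\rm LISTA}\delta+\epsilon.\tag{8}$$

Our proof uses the definition of $\overline M_\epsilon$ only through the inequality $\overline M_\epsilon\ge B$. The radius $R_\epsilon$ plays no role, and the theorem remains true with $\overline M_\epsilon$ replaced by any number at least $B$. No smaller scale works for all tolerances: outputs are bounded by $M$, so a coefficient equal to $B$ incurs an error of at least $B-M$.

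**Depth-uniform convergence.** The matrix $\mathbf I-(\mathbf W^{(k)})^\top\mathbf G$ fixes the kernel of $\mathbf G$, so its norm is at least one when $m<D$. For this reason Anonymous (2027) obtains a spiking term that grows with depth. The next result shows that the actual spiking error stays bounded.

**Theorem 3.2 (Depth-uniform error).** *Run S-LISTA with any $M\ge B$ and any $T\ge1$. For all $(\mathbf c^\star,\boldsymbol\varepsilon)\in\mathbb X$ and $k\ge0$, we have $\operatorname{supp}\mathbf c^{(k)}\subseteq\operatorname{supp}\mathbf c^\star$ and*

$$\|\mathbf c^{(k)}-\mathbf c^\star\|_2\le\sqrt s\,\Big(B\gamma^k+\frac{2C_{\mathbf G}\delta}{1-\gamma}+\frac{2M}{T}\Big).\tag{9}$$

In particular, $M=B$ and $T\ge2\sqrt s\,B/\epsilon$ give (8) at all depths simultaneously.

The last term of (9) is optimal up to a factor of four. Every output coordinate is an integer multiple of $M/T$. If $s\le D$ and $M/T\le2B$, a signal with $s$ entries equal to $M/(2T)$ is admissible, and every possible output is at distance at least $\sqrt s\,M/(2T)$ from it.

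## 4 Comparison with the Original Proof

Table 1 matches each ingredient of the original proof of Theorem 3.1 with its counterpart here.

*Table 1: Ingredients of the two proofs. Numbers in the left column refer to Anonymous (2027).*

| Original proof | Present proof |
|---|---|
| Firing-rate estimate and threshold approximation on a bounded interval (Lemmas 1 and 2) | Lemma 1, valid for every spiking input |
| LISTA convergence (Theorem A.1, cited without proof) | Lemma 2, proved in full |
| Error theorem conditional on non-saturation (Theorem A.2) | The unconditional inequality (15) |
| Spectral-norm bound through the Frobenius norm (Lemma 3) | Not needed |
| Preactivation bound on a ball around $\mathbf c^\star$ (Lemma 4) | Not needed |
| Bootstrap keeping the spiking iterates in that ball | Not needed |

The removed steps are not absorbed into our lemmas. Lemma 1 concerns a single scalar unit, and Lemma 2 concerns only the non-spiking network. The proof of Theorem 3.1 never checks whether a spiking unit saturates. That check is replaced by the inequality $|\widehat c_i^{(k)}|\le|c_i^\star|$, which comes from the same line that excludes false positives in the proof of the LISTA rate.

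## 5 Conclusion

The finite-depth guarantee for S-LISTA follows from a scalar two-point estimate and the fact that LISTA never overshoots. The same two facts, together with the silence of weakly driven neurons, give a bound whose spiking term is free of depth and dimension. Like the original theorem, both results concern the constructed parameters (6)–(7). They make no claim about weights obtained by training.

## AI Use Statement

This paper, including its proofs, was written by an AI model. The proofs have not been checked in a proof assistant.

## References

Anonymous. Spiking learned ISTA for inverse problems with finite-time convergence analysis. Under review at the *International Conference on Learning Representations*, 2027.

Tong Bu, Wei Fang, Jianhao Ding, PengLin Dai, Zhaofei Yu, and Tiejun Huang. Optimal ANN-SNN conversion for high-accuracy and ultra-low-latency spiking neural networks. In *International Conference on Learning Representations*, 2022. arXiv:2303.04347.

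Xiaohan Chen, Jialin Liu, Zhangyang Wang, and Wotao Yin. Theoretical linear convergence of unfolded ISTA and its practical weights and thresholds. In *Advances in Neural Information Processing Systems*, volume 31, 2018. arXiv:1808.10038.

Zeru Fang, Yanzhen Liu, and Geoffrey Ye Li. Event-driven signal reconstruction through neuromorphic compressive sensing. arXiv:2609.28063, 2026.

Karol Gregor and Yann LeCun. Learning fast approximations of sparse coding. In *International Conference on Machine Learning*, pp. 399–406, 2010.

Yuhang Li, Shikuang Deng, Xin Dong, Ruihao Gong, and Shi Gu. A free lunch from ANN: Towards efficient, accurate spiking neural networks calibration. In *International Conference on Machine Learning*, pp. 6316–6325, 2021.

Bodo Rueckauer, Iulia-Alexandra Lungu, Yuhuang Hu, Michael Pfeiffer, and Shih-Chii Liu. Conversion of continuous-valued deep networks to efficient event-driven networks for image classification. *Frontiers in Neuroscience*, 11:682, 2017.

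Kailun Wu, Yiwen Guo, Ziang Li, and Changshui Zhang. Sparse coding with gated learned ISTA. In *International Conference on Learning Representations*, 2020.

John Zarka, Louis Thiry, Tomás Angles, and Stéphane Mallat. Deep network classification by scattering and homotopy dictionary learning. In *International Conference on Learning Representations*, 2020.

## A Proofs for the Theoretical Analysis

The first paragraph of the next proof is the usual firing-rate argument (Rueckauer et al., 2017; Anonymous, 2027).

**Lemma 1 (Two-point estimate).** *Let $\alpha\ge0$, $M>0$ and $T\in\mathbb N$. If $|\mathcal T_\alpha(\widehat z)|\le M$, then for every $z\in\mathbb R$,*

$$\big|\mathcal T^{\rm snn}_{\alpha,M,T}(z)-\mathcal T_\alpha(\widehat z)\big|\le|z-\widehat z|+\frac MT.\tag{10}$$

*Proof.* A neuron with input $x\le0$ never fires, and one with input $x>1$ fires at every step. For $0\le x\le1$, the update (3) keeps $u(t)$ in $[0,1]$, and summing it gives $x-\rho_T(x)=u(T)/T$. In all cases $\rho_T(x)$ is within $1/T$ of $\min\{x_+,1\}$.

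In (4), the neuron with input $(-|z|-\alpha)/M\le0$ is silent. Hence $\mathcal T^{\rm snn}_{\alpha,M,T}(z)$ is within $M/T$ of

$$f(z):=\operatorname{sign}(z)\min\{(|z|-\alpha)_+,\,M\}.$$

The map $f$ is $\mathcal T_\alpha$ followed by clipping to $[-M,M]$. It is therefore 1-Lipschitz, and $f(\widehat z)=\mathcal T_\alpha(\widehat z)$ by hypothesis. This gives (10). □

### A.1 The non-spiking trajectory

Put $\mathbf H^{(k)}:=\mathbf I-(\mathbf W^{(k)})^\top\mathbf G$. By (6) and (1), for every $\mathbf v\in\mathbb R^D$ and $i\in[D]$,

$$|(\mathbf H^{(k)}\mathbf v)_i|\le\widetilde\mu\sum_{j\ne i}|v_j|,\qquad |(\mathbf w_i^{(k)})^\top\boldsymbol\varepsilon|\le C_{\mathbf G}\delta.\tag{11}$$

By (2) and (5),

$$\widehat{\mathbf z}^{(k)}-\mathbf c^\star=\mathbf H^{(k)}(\widehat{\mathbf c}^{(k)}-\mathbf c^\star)+(\mathbf W^{(k)})^\top\boldsymbol\varepsilon,\qquad \mathbf z^{(k)}-\widehat{\mathbf z}^{(k)}=\mathbf H^{(k)}(\mathbf c^{(k)}-\widehat{\mathbf c}^{(k)}).\tag{12}$$

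The next lemma is a maximum-norm form of the argument of Chen et al. (2018) that also records the observation of Wu et al. (2020).

**Lemma 2 (LISTA converges without overshooting).** *For all $(\mathbf c^\star,\boldsymbol\varepsilon)\in\mathbb X$, $k\ge0$ and $i\in[D]$,*

$$|\widehat c_i^{(k)}|\le|c_i^\star|\qquad\text{and}\qquad|\widehat c_i^{(k)}-c_i^\star|\le a_k:=B\gamma^k+\frac{2C_{\mathbf G}\delta}{1-\gamma}.\tag{13}$$

*In particular, $\widehat{\mathbf c}^{(k)}$ vanishes outside $\operatorname{supp}\mathbf c^\star$, and $\|\widehat{\mathbf c}^{(k)}-\mathbf c^\star\|_2\le\sqrt s\,a_k$.*

*Proof.* The case $k=0$ is immediate. Suppose (13) holds at layer $k$ for all pairs in $\mathbb X$. Each error $\widehat{\mathbf c}^{(k)}-\mathbf c^\star$ is then supported in $\operatorname{supp}\mathbf c^\star$, so (7) gives $\theta^{(k)}\le s\widetilde\mu a_k+C_{\mathbf G}\delta$. By (12), (11) and (7),

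$$|\widehat z_i^{(k)}-c_i^\star|\le\widetilde\mu\sum_{j\ne i}|\widehat c_j^{(k)}-c_j^\star|+C_{\mathbf G}\delta\le\theta^{(k)}.\tag{14}$$

Hence $|\widehat c_i^{(k+1)}|=(|\widehat z_i^{(k)}|-\theta^{(k)})_+\le|c_i^\star|$. This proves the first claim, and also the second when $c_i^\star=0$.

When $c_i^\star\ne0$, the sum in (14) has at most $s-1$ nonzero terms. Soft-thresholding moves its argument by at most $\theta^{(k)}$, so

$$|\widehat c_i^{(k+1)}-c_i^\star|\le\theta^{(k)}+(s-1)\widetilde\mu a_k+C_{\mathbf G}\delta\le\gamma a_k+2C_{\mathbf G}\delta=a_{k+1}.\qquad\square$$

### A.2 Proof of the finite-depth bound

*Proof of Theorem 3.1.* Let $\Delta_k:=\|\mathbf c^{(k)}-\widehat{\mathbf c}^{(k)}\|_\infty$. Lemma 2 gives $|\widehat c_i^{(k+1)}|\le B\le M$, so Lemma 1 applies to every pair $(z_i^{(k)},\widehat z_i^{(k)})$. Together with (12) and (11), it yields

$$\Delta_{k+1}\le\|\mathbf z^{(k)}-\widehat{\mathbf z}^{(k)}\|_\infty+\frac MT\le(D-1)\widetilde\mu\,\Delta_k+\frac MT.\tag{15}$$

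Since $\Delta_0=0$ and $(D-1)\widetilde\mu\le\overline q$, for $k\le K$ we obtain

$$\|\mathbf c^{(k)}-\widehat{\mathbf c}^{(k)}\|_2\le\sqrt D\,\Delta_k\le\frac{\sqrt D\,M}{T}\sum_{j=0}^{k-1}\overline q^{\,j}\le\frac{\overline A_{K,\epsilon}}{T}\le\epsilon.$$

Lemma 2 also gives $\|\widehat{\mathbf c}^{(k)}-\mathbf c^\star\|_2\le sa_k=sB\gamma^k+C_{\rm LISTA}\delta$. Adding the two bounds proves (8). □

### A.3 Proof of the depth-uniform bound

The additional observation is that rounding widens the dead zone of the unit by $M/T$. The condition $\gamma<1$ lets this margin absorb the rounding errors of all earlier layers.

*Proof of Theorem 3.2.* Let $S:=\operatorname{supp}\mathbf c^\star$, $h:=M/T$ and $b:=h/(1-(s-1)\widetilde\mu)$. The condition $\gamma<1$ reads $s\widetilde\mu<1-(s-1)\widetilde\mu$. Therefore

$$s\widetilde\mu\,b<h\qquad\text{and}\qquad b=h+(s-1)\widetilde\mu\,b<2h.$$

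We show by induction that $\operatorname{supp}\mathbf c^{(k)}\subseteq S$ and $\|\mathbf c^{(k)}-\widehat{\mathbf c}^{(k)}\|_\infty\le b$. Both hold at $k=0$. Suppose they hold at layer $k$. By Lemma 2, the difference $\mathbf c^{(k)}-\widehat{\mathbf c}^{(k)}$ is then supported in $S$.

For $i\in S$, Lemma 1 applies because $|\widehat c_i^{(k+1)}|\le B\le M$. With (12) and (11) it gives

$$|c_i^{(k+1)}-\widehat c_i^{(k+1)}|\le(s-1)\widetilde\mu\,b+h=b.$$

For $i\notin S$, inequality (14) gives $|\widehat z_i^{(k)}|\le\theta^{(k)}$. By (12) and (11),

$$|z_i^{(k)}|\le\theta^{(k)}+s\widetilde\mu\,b\le\theta^{(k)}+h.$$

Both neurons of this unit thus receive input at most $h/M=1/T$. Their accumulated input never exceeds one during the $T$ steps, so neither fires. Hence $c_i^{(k+1)}=0=\widehat c_i^{(k+1)}$, which completes the induction.

The vector $\mathbf c^{(k)}-\mathbf c^\star$ is therefore supported in $S$, and by Lemma 2 its entries are at most $a_k+b\le a_k+2h$ in magnitude. Since $|S|\le s$, this proves (9). □
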